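# On the Cost of Heavy-Tailed Jumps in Projection Least Squares Drift Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift function of a jump diffusion is estimated from $N$ independent paths observed on $[0,T]$. An oracle inequality with leading constant one is proved on bounded intervals when the jump sizes are merely integrable, and on arbitrary intervals when they have a finite variance. Heavy tails leave the variance term $m/N$ of an $m$-dimensional model unchanged: they only add the error of estimating one scalar mean. This additional term is shown to be optimal for every jump distribution.

**Contents.** 1. Introduction. 2. A projection least squares estimator with surrogate jumps. 3. Model selection. 4. Optimality of the risk bound. Appendix A. Proofs.

## 1. Introduction

Let $\nu$ be a Poisson process of intensity $\lambda>0$, let $\zeta_1,\zeta_2,\dots$ be i.i.d. integrable random variables with law $\pi\ne\delta_0$ and mean $\mathfrak c_\zeta$, and let $B$ be a Brownian motion, all independent. Put $Z_t:=\sum_{n\le\nu_t}\zeta_n$ and $\mathfrak Z_t:=Z_t-\mathfrak c_\zeta\lambda t$. We observe $N$ independent copies $X^1,\dots,X^N$ of the solution to

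$$X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s+\int_0^t\gamma(X_{s-})d\mathfrak Z_s\ ;\quad t\in[0,T].\tag{1}$$

The functions $b,\sigma,\gamma$ are Lipschitz continuous, $\sigma$ and $\gamma$ are bounded, and $\inf\gamma^2>0$. After changing signs and discarding null jumps, we assume that $\gamma>0$ and $\pi(\{0\})=0$. The target is $b_I:=b\mathbf 1_I$ for an interval $I$. None of $\sigma,\gamma,\lambda,\pi$ is known.

Building on the work of Comte and Genon-Catalot (2020) on continuous diffusions, Halconruy and Marie (2022) introduced projection least squares estimators $\widehat b_m$ of $b_I$ on nested spaces $\mathcal S_m$ of dimension $m$. They select $m$ with a penalty $\mathfrak c_{\rm cal}m/(NT)$. Their main result (Theorem 2) is

$$\mathbb E\|\widehat b_{\widehat m}-b_I\|_N^2\le C\Big[\min_m\Big\{\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_T^2+\frac m{NT}\Big\}+\frac1N\Big].\tag{2}$$

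It requires exponentially decreasing tails for $\pi$, a bounded occupation density, and a sup-norm condition on the basis. The range of $m$ is limited by the squared norm of the inverse Gram matrix, and the question of a lower bound is left open.

Tail conditions also appear when one long ergodic path is observed. Schmisser (2014) needs exponential tails, or a fourth moment and further structure when the increments are truncated. Dexheimer (2023) reaches the usual sup-norm rate by truncation under a third moment. Noguchi and Ogihara (2026) assume exponential tails, and prove a lower bound for Gaussian jumps. Mies (2021) treats infinite variance pointwise, under symmetry conditions. For independent paths without jumps, a lower bound is due to Denis et al. (2021).

The present paper determines the cost of the jumps for every law $\pi$ for which (1) makes sense. It is governed by

$$\omega_N(\pi):=\mathbb E\Big|\frac1N\sum_{n=1}^N\zeta_n-\mathfrak c_\zeta\Big|.$$

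For bounded $I$, we construct a fully data-driven estimator satisfying

$$\mathbb E\|\widehat b_{\widehat m}-b_I\|_N^2\le\min_m\Big\{\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_T^2+C\frac m{NT}\Big\}+C\Big(\omega_N(\pi)^2+\frac1N\Big).\tag{3}$$

None of the three conditions behind (2) is needed, and the range of $m$ is larger. Under a finite variance, (3) is obtained without the term $\omega_N(\pi)^2$, on every interval. Finally, for drifts of smoothness $\beta\ge1$, the minimax risk in a neighborhood of any $\pi$ is shown to be of exact order

$$N^{-2\beta/(2\beta+1)}+\omega_N(\pi)^2.$$

In particular, the rate of the model without jumps persists down to the tail index $(2\beta+1)/(\beta+1)$, which is smaller than $2$. We know of no earlier bound of this additive form.

The estimator is built in Section 2. The oracle inequalities are stated in Section 3 and the lower bounds in Section 4. Appendix A contains all the proofs.

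**Notations and basic definitions:**

- $\mathbb P_T:=T^{-1}\int_0^T\mathbb P(X_s\in\cdot)ds$, and $\|.\|_T$ is the norm of $\mathbb L^2(\mathbb P_T)$. Halconruy and Marie (2022) write $\|.\|_{f_T}$, where $f_T$ is the density of $\mathbb P_T$.
- $\langle\varphi,\psi\rangle_N:=(NT)^{-1}\sum_{i=1}^N\int_0^T(\varphi\psi)(X_s^i)ds$, with seminorm $\|.\|_N$. The scalar product and the norm of $\mathbb L^2(I,dx)$ carry no index.
- $|.|$ is the Euclidean norm, $^*$ is the transposition, and $\preceq$ is the usual order on symmetric matrices.
- $[M]$ is the quadratic variation of $M$, summed over the coordinates. $\langle M\rangle$ is the matrix-valued predictable bracket.
- $R\ge1$ is a common upper bound on the Lipschitz constants of $b,\sigma,\gamma$ and on $|b(x_0)|$, $\|\sigma\|_\infty$, $\|\gamma\|_\infty$, $1/\inf\gamma$, $\mathbb E|\zeta_1|$ and $1/\mathbb E|\zeta_1|^{1/2}$. The estimators do not use $R$.
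- Unless otherwise stated, $c,C>0$ depend only on $(R,\lambda,T,x_0,I)$ and may change from line to line. Throughout, $N\ge300$.

## 2. A projection least squares estimator with surrogate jumps

### 2.1. The surrogate jumps

A jump starting from $x$ has size $y=\gamma(x)\zeta$. Even when $y$ has no variance, $|y|^{1/2}$ has one. Define

$$g(x):=\gamma(x)^{1/2}\,\mathbb E|\zeta_1|^{1/2}\quad\text{and}\quad\theta:=\frac{\mathfrak c_\zeta}{(\mathbb E|\zeta_1|^{1/2})^2}.$$

The function $g$ is bounded and Lipschitz continuous. The means of $|y|^{1/2}$ and $y$ are $g(x)$ and $\theta g(x)^2$. Given estimators $\widehat g$ and $\widehat\theta$, we replace $y$ by

$$F(x,y):=\widehat\theta\,\big(2\widehat g(x)|y|^{1/2}-\widehat g(x)^2\big).\tag{4}$$

For fixed $(\widehat g,\widehat\theta)$, this surrogate has a finite variance, and its bias is

$$\int\big(F(x,\gamma(x)z)-\gamma(x)z\big)\pi(dz)=(\widehat\theta-\theta)g(x)^2-\widehat\theta\,(\widehat g(x)-g(x))^2.\tag{5}$$

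The error on $g$ enters (5) only through its square. This is why the Lipschitz continuity of $\gamma$ will suffice, however smooth $b$ may be.

Returning from a transformed scale by means of a scalar factor is in the spirit of Duan (1983). The linearization of a square, combined with sample splitting, is the classical one-step correction (see Bickel and Ritov (1988)).

### 2.2. Two preliminary estimators

In this subsection, $n$ paths are used, with $\lfloor N/2\rfloor\le n\le N$. Each jump is recorded as a pair $(x,y)=(X_{s-},\Delta X_s)$.

**The estimator $\widehat g$.** List the jumps $(x_k,y_k)$ path after path, in chronological order. A dyadic interval of level $j\ge0$ is a set $A=[a2^{-j},(a+1)2^{-j})$ with $a\in\mathbb Z$. Call it *full* if $x_k\in A$ for at least $73\cdot4^j$ indices $k$.

If $A$ is full, cut the first $73\cdot4^j$ of these indices into $73$ consecutive groups of equal size. Let $\widehat g_A$ be the median of the $73$ group averages of $|y_k|^{1/2}$. Set $\widehat g(x):=\widehat g_A$ for the smallest full interval $A$ containing $x$, and $\widehat g(x):=0$ if there is none.

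**The estimator $\widehat\theta$.** Form $73$ disjoint groups of $\lfloor n/73\rfloor$ paths. Within a group, keep the first jump of each path having one. Sort these $L$ jumps so that $x_{(1)}\le\dots\le x_{(L)}$, breaking ties by the index of the path. Compute

$$U:=\sum_{l\le L/2}(y_{(2l-1)}+y_{(2l)})\quad\text{and}\quad D:=2\sum_{l\le L/2}|y_{(2l-1)}y_{(2l)}|^{1/2}.$$

The group returns the projection of $U/D$ on $[-N,N]$, or $0$ if $L<2$. Then $\widehat\theta$ is the median of the $73$ returned values.

**Lemma 1.** *If $I$ is bounded, then*

$$\|\widehat\theta-\theta\|_{\mathbb L^{36}}\le C(\omega_N(\pi)+N^{-1/2}),\qquad\mathbb E\sup_I\widehat g^{\,36}\le C,\qquad\mathbb E\Big(\widehat\theta^2\int_I(\widehat g-g)^4d\mathbb P_T\Big)\le\frac CN.$$

Medians of means go back to Nemirovsky and Yudin (1983), and the number $73$ only serves to produce $36$ moments. The pairing of neighbors is borrowed from difference-based estimation (see Rice (1984)).

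### 2.3. The objective function and the estimator

Split $\{1,\dots,N\}$ into two sets $J_1,J_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. For $h\in\{1,2\}$, two choices of a function $F_h$ are considered:

- *surrogate jumps*: $F_h$ is given by (4), where $\widehat g$ and $\widehat\theta$ are computed from the paths $X^i$, $i\notin J_h$;
- *raw jumps*: $F_h(x,y):=y$.

For $i\in J_h$, define the observable process

$$Y_t^i:=X_t^i+\sum_{s\le t:\ \Delta X_s^i\ne0}\big(F_h(X_{s-}^i,\Delta X_s^i)-\Delta X_s^i\big).$$

Let $\varphi_1,\dots,\varphi_N$ be linearly independent bounded Borel functions vanishing outside $I$. Put $\mathcal S_m:={\rm span}\{\varphi_1,\dots,\varphi_m\}$ and $\phi_m:=(\varphi_1,\dots,\varphi_m)^*$. The Gram matrices of $\phi_m$ for $\|.\|_T$ and $\|.\|_N$ are denoted by $\Psi_m$ and $\widehat\Psi_m$. The objective function is

$$\tau\longmapsto\|\tau\|_N^2-2\Lambda(\tau),\quad\text{where}\quad\Lambda:=\frac1N\sum_{i=1}^N\Lambda_i\quad\text{and}\quad\Lambda_i(\tau):=\frac1T\int_0^T\tau(X_{s-}^i)dY_s^i.$$

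When $\widehat\Psi_m$ is invertible, its minimizer on $\mathcal S_m$ is $\widehat b_m:=\phi_m^*\widehat\Psi_m^{-1}\Lambda(\phi_m)$. With raw jumps, this is the estimator of Halconruy and Marie (2022). We also set $\mathcal S_0:=\{0\}$ and $\widehat b_0:=0$.

## 3. Model selection

As in Cohen et al. (2013), the stability of a model is measured by

$$K(m):=\sup_{\tau\in\mathcal S_m\setminus\{0\}}\frac{\|\tau\|_\infty^2}{\|\tau\|_T^2}\quad\text{and}\quad\widehat K(m):=\sup_{\tau\in\mathcal S_m\setminus\{0\}}\frac{\|\tau\|_\infty^2}{\|\tau\|_N^2}.$$

Both are nondecreasing and may be infinite, and $K(0)=\widehat K(0):=0$. With $\ell_N:=N/(60\log N)$, consider

$$\mathcal M_N:=\{0\le m\le N:K(m)\le\ell_N/4\}\quad\text{and}\quad\widehat{\mathcal M}_N:=\{0\le m\le N:\widehat K(m)\le\ell_N/2\}.$$

Let $\widehat m$ be the smallest minimizer of $-\|\widehat b_m\|_N^2+{\rm pen}(m)$ on $\widehat{\mathcal M}_N$, where ${\rm pen}(0):=0$ and

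$${\rm pen}(m):=240\,\widehat Q(m)+\frac m{NT},\qquad\widehat Q(m):=\frac1{(NT)^2}\sum_{i=1}^N\int_0^T(\phi_m^*\widehat\Psi_m^{-1}\phi_m)(X_{s-}^i)\,d[Y^i]_s.$$

A large jump thus raises the penalty together with the noise. The term $\widehat Q(m)$ is a trace of the kind used by Takeuchi (1976). Observed quadratic variations also serve as Lasso weights in Hansen et al. (2015).

**Theorem 1.** *Let $I$ be bounded, and use the surrogate jumps. For every integrable law $\pi$,*

$$\mathbb E\|\widehat b_{\widehat m}-b_I\|_N^2\le\min_{m\in\mathcal M_N}\Big\{\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_T^2+C\frac m{NT}\Big\}+C\Big(\omega_N(\pi)^2+\frac1N\Big),$$

*where $C$ depends only on $(R,\lambda,T,x_0,I)$. Moreover, $\mathbb E\|\widehat b_{\widehat m}-b_I\|_T^2$ is at most nine times the right-hand side.*

When the variance is finite, the jumps need not be replaced and $I$ may be unbounded.

**Theorem 2.** *Let $I$ be any interval, assume that $\mathbb E\zeta_1^2<\infty$, and use the raw jumps. Then*

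$$\mathbb E\|\widehat b_{\widehat m}-b_I\|_N^2\le\min_{m\in\mathcal M_N}\Big\{\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_T^2+C\frac m{NT}\Big\}+C\,\frac{1+\|b_I\|_T^2}N,$$

*where $C$ depends only on $T$ and on an upper bound on $\|\sigma\|_\infty^2+\lambda\|\gamma\|_\infty^2\mathbb E\zeta_1^2$. Moreover, $\mathbb E\|\widehat b_{\widehat m}-b_I\|_T^2$ is at most nine times the right-hand side.*

**Remarks:**

1. Theorem 2 applies whenever (2) does. Since $K(m)\le\|\Psi_m^{-1}\|_{\rm op}\sup_I|\phi_m|^2$, every $m$ allowed in (2) satisfies $K(m)\le N/(295\log(NT))$, and so belongs to $\mathcal M_N$ for large $N$.
2. The gain on the range of $m$ can be polynomial. If $\sup_I|\phi_m|^2\lesssim m$ and $\|\Psi_m^{-1}\|_{\rm op}\asymp m^a$, the largest dimension goes from the order $(N/\log N)^{1/(1+2a)}$ to at least the order $(N/\log N)^{1/(1+a)}$.
3. Suppose that $\mathbb E|\zeta_1|^p<\infty$ with $p\in(1,2)$. Truncating the jumps at a level $u$ leads to the bounds $u^{2-p}m/N$ on the variance and $u^{2-2p}$ on the squared bias, which balance at $(m/N)^{2(p-1)/p}$. By Lemma 2 below, Theorem 1 gives $m/N+N^{-2(p-1)/p}$ instead.
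4. In both theorems, $\sigma$ may vanish and $\mathbb P_T$ need not have a density. The case of an unbounded interval together with an infinite variance is not covered. The numerical constants are chosen for the proofs and are not tuned for practice.

## 4. Optimality of the risk bound

By the law of large numbers in $\mathbb L^1$, $\omega_N(\pi)$ always tends to $0$. The next lemma describes its size.

**Lemma 2.**

1. *If $\pi'$ is a probability measure such that $\pi'\le2\pi$, then $\omega_N(\pi')\le4\omega_N(\pi)$.*
2. *The sequence $N\omega_N(\pi)^2$ is bounded if $\mathbb E\zeta_1^2<\infty$, and tends to infinity otherwise.*
3. *Let $\alpha\in(1,2)$. If $\mathbb P(|\zeta_1|>x)=O(x^{-\alpha})$ as $x\to\infty$, then $\omega_N(\pi)=O(N^{1/\alpha-1})$. If $\mathbb P(|\zeta_1|>x)\asymp x^{-\alpha}$, then $\omega_N(\pi)\asymp N^{1/\alpha-1}$.*

In the rest of this section, $I$ is compact with nonempty interior and $(\varphi_j)_{j\ge1}$ is the trigonometric basis of $\mathbb L^2(I,dx)$. Fix $\lambda,T,x_0$, an integrable law $\pi$, and $\beta,R\ge1$. Let $\Theta_\beta(\pi)$ be the set of models $(b,\sigma,\gamma,\pi')$ such that $b,\sigma,\gamma$ are $R$-Lipschitz and

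$$|b(x_0)|\le R,\qquad\frac1R\le\sigma,\gamma\le R,\qquad\sum_{j\ge1}j^{2\beta}\langle b,\varphi_j\rangle^2\le R^2,\qquad\frac\pi2\le\pi'\le2\pi.$$

Let $\Theta_0(\pi)$ be the subset on which $b$ is constant and $\sigma=\gamma=1$.

**Theorem 3.** *There exist $c,C>0$, not depending on $N$, such that for large $N$,*

$$\inf_{\overline b}\sup_{\Theta_0(\pi)}\mathbb E\|\overline b-b_I\|_N^2\ge c\,\omega_N(\pi)^2\tag{6}$$

*and*

$$c\big(N^{-\frac{2\beta}{2\beta+1}}+\omega_N(\pi)^2\big)\le\inf_{\overline b}\sup_{\Theta_\beta(\pi)}\mathbb E\|\overline b-b_I\|^2\le C\big(N^{-\frac{2\beta}{2\beta+1}}+\omega_N(\pi)^2\big).\tag{7}$$

*The infima run over all estimators. The upper bound is attained by the estimator of Theorem 1, which uses none of $\beta,R,\lambda,\pi$.*

**Remarks:**

1. Constant drifts belong to $\mathcal S_1$, and $1\in\mathcal M_N$ for large $N$ (see Lemma 6). Hence (6) shows that the term $\omega_N(\pi)^2$ of Theorem 1 cannot be reduced. By Lemma 2 and Theorem 2, some estimator satisfies (2) uniformly over $\pi/2\le\pi'\le2\pi$ *if and only if* $\mathbb E\zeta_1^2<\infty$.
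2. For tails of order $x^{-\alpha}$ with $\alpha\in(1,2)$, the rate in (7) is $N^{-2\beta/(2\beta+1)}$ if $\alpha\ge(2\beta+1)/(\beta+1)$, and $N^{-2(\alpha-1)/\alpha}$ otherwise.

Even under a finite variance, the penalty of Halconruy and Marie (2022) had to be changed.

**Proposition 1.** *Take $b=0$ and $\sigma=\gamma=1$, and assume that $\mathbb P(|\zeta_1|>x)\asymp x^{-\alpha}$ with $\alpha\in(2,4)$. Use the raw jumps, and select $\widetilde m$ with the penalty $\mathfrak c_{\rm cal}m/(NT)$, either in $\widehat{\mathcal M}_N$ or in the random collection of Halconruy and Marie (2022). For every $\mathfrak c_{\rm cal}>0$, there exists $c>0$ such that, for large $N$,*

$$\mathbb E\|\widehat b_{\widetilde m}-b_I\|_N^2\ge c\,\frac{N^{1-\alpha/2}}{\log N}.$$

*In particular, (2) fails.*

## Appendix A. Proofs

Below, $\omega_N:=\omega_N(\pi)$, and $\widetilde X$ is the continuous diffusion driven by $B$, starting from $x_0$, with drift $b-\lambda\mathfrak c_\zeta\gamma$ and diffusion coefficient $\sigma$. It coincides with $X$ before the first jump, and $\mathbb E\sup_{t\le T}|\widetilde X_t-x_0|^2\le C$.

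### A.1. Proof of Lemma 1

Two elementary facts are used. First, let $W_1,\dots,W_{73}$ be independent with $\mathbb E|W_l|\le e$. If the median of the $|W_l|$'s exceeds $t$, then at least $37$ of them do, which has probability at most $\binom{73}{37}(e/t)^{37}$. Therefore

$$\|{\rm med}_l\,W_l\|_{\mathbb L^{36}}\le\|{\rm med}_l\,|W_l|\|_{\mathbb L^{36}}\le Ce.\tag{8}$$

Second, for i.i.d. nonnegative variables, Chernoff's method and the inequality $e^{-x}\le1-x+x^2/2$ on $\mathbb R_+$ give

$$\mathbb P\Big(\sum_{i=1}^kW_i\le\frac k2\mathbb EW_1\Big)\le\exp\Big(-\frac{k(\mathbb EW_1)^2}{8\mathbb EW_1^2}\Big).\tag{9}$$

**Step 1 (the scalar $\theta$).** Fix a group, and let $\mathcal H$ be generated by its Brownian motions and Poisson processes. The number $L$, the points $x_{(k)}$ and their ordering are $\mathcal H$-measurable. Given $\mathcal H$, we have $y_{(k)}=\gamma(x_{(k)})\zeta_{(k)}$, where the $\zeta_{(k)}$'s are i.i.d. with law $\pi$. Thus

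$$\mathbb E(U-\theta D\,|\,\mathcal H)=\theta\sum_{l\le L/2}\big(g(x_{(2l)})-g(x_{(2l-1)})\big)^2.$$

Since $g$ is bounded and Lipschitz, the sum is at most $C(x_{(L)}-x_{(1)})\le C\max_i\sup_t|\widetilde X_t^i-x_0|$. Its expectation is therefore at most $C\sqrt N$.

Next, ${\rm Var}(D|\mathcal H)\le CN$ because $\mathbb E|\zeta_1|\le R$. The map $a\mapsto\mathbb E|\sum_{k\le N}a_k(\zeta_k-\mathfrak c_\zeta)|$ is convex on $[0,R]^N$. By Jensen's inequality it is at most $RN\omega_N$ at each vertex, hence everywhere. So $\mathbb E|U-\mathbb E(U|\mathcal H)|\le RN\omega_N$, and

$$\mathbb E|U-\theta D|\le CN(\omega_N+N^{-1/2}).$$

The variable $L$ is binomial with parameters $\lfloor n/73\rfloor$ and $1-e^{-\lambda T}$, and $D\ge2R^{-1}\sum_l|\zeta_{(2l-1)}\zeta_{(2l)}|^{1/2}$. Applying (9) to $L$, and then to the last sum given $\mathcal H$, yields $\mathbb P(D\le cN)\le Ce^{-cN}$. If $N\ge|\theta|$, the value $\theta'$ returned by the group then satisfies

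$$\mathbb E|\theta'-\theta|\le\frac{\mathbb E|U-\theta D|}{cN}+2N\,\mathbb P(D\le cN)\le C(\omega_N+N^{-1/2}).$$

As $|\theta|\le R^3$, the remaining values of $N$ are covered by enlarging $C$. The first claim follows from (8). Since $\omega_N\le2R$, we also have $\|\widehat\theta\|_{\mathbb L^{36}}\le C$.

**Step 2 (one dyadic interval).** Fix $A$ of level $j$. Append to the list of jumps infinitely many fictitious ones, starting from a fixed point of $A$ and having new independent marks $\zeta$. Then $\widehat g_A$ is always defined, and it is unchanged when $A$ is full.

The mark of a jump is independent of its starting point and of everything that precedes it in the list. By Doob's optional skipping theorem, the marks of the successive jumps starting from $A$ are therefore i.i.d. with law $\pi$. Let $a_l$ be the average of $|\zeta|^{1/2}$ over the $l$-th group. For every $x\in A$, the $l$-th average of $|y_k|^{1/2}$ differs from $g(x)$ by at most

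$$C2^{-j}a_l+C\big|a_l-\mathbb E|\zeta_1|^{1/2}\big|.$$

These $73$ bounds are independent. Their expectations are at most $C2^{-j}$, because ${\rm Var}(a_l)\le R4^{-j}$. By (8),

$$e_A:=\sup_{x\in A}|\widehat g_A-g(x)|\quad\text{satisfies}\quad\|e_A\|_{\mathbb L^{36}}\le C2^{-j}.$$

At most $C2^j$ intervals of level $j$ meet $I$. Hence $\mathbb E\sup_I\widehat g^{\,36}\le C(1+\sum_j2^j2^{-36j})\le C$.

**Step 3 (summation over the scales).** Let $W$ be the number of jumps of one path starting from $A$, so that $\mathbb EW=\lambda T\mathbb P_T(A)$. The square $W^2$ is at most the sum of $1+2(\nu_T-\nu_s)$ over the times $s$ of these jumps. The strong Markov property gives $\mathbb EW^2\le(1+2\lambda T)\mathbb EW$.

If $n\mathbb EW\ge146\cdot4^j$, then (9) shows that $\mathbb P(A\text{ is not full})\le e^{-cN\mathbb P_T(A)}$. Otherwise $\mathbb P_T(A)\le C4^j/N$. In both cases,

$$\mathbb P_T(A)\,\mathbb P(A\text{ is not full})^{5/6}\le C\,\frac{4^j}N.$$

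Write $A'$ for the parent of $A$, with the convention $e_{A'}:=\|g\|_\infty$ at level $0$. The parent of a full interval is full. So, if $A$ is the largest non-full dyadic interval containing $x$, then $|\widehat g(x)-g(x)|\le e_{A'}$. Sum over the intervals meeting $I$, and use Hölder's inequality with $\frac2{36}+\frac4{36}+\frac56=1$:

$$\begin{aligned}\mathbb E\Big(\widehat\theta^2\int_I(\widehat g-g)^4d\mathbb P_T\Big)&\le\sum_A\mathbb P_T(A)\,\|\widehat\theta\|_{\mathbb L^{36}}^2\|e_{A'}\|_{\mathbb L^{36}}^4\,\mathbb P(A\text{ is not full})^{5/6}\\&\le C\sum_{j\ge0}2^j\,2^{-4j}\,\frac{4^j}N\le\frac CN.\qquad\Box\end{aligned}$$

### A.2. Proof of Theorems 1 and 2

Three lemmas are needed. For $m\in\widehat{\mathcal M}_N$, let $\Pi_m$ be the orthogonal projection on $\mathcal S_m$ for $\langle.,.\rangle_N$, and put

$$d_m:=\|b_I-\Pi_mb_I\|_N,\qquad\chi_m:=\|\widehat b_m-\Pi_mb_I\|_N,\qquad\Upsilon:=\max_{m\in\widehat{\mathcal M}_N}(4\chi_m^2-{\rm pen}(m))_+.$$

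**Lemma 3.** *For every $m\in\widehat{\mathcal M}_N$, $\ \|\widehat b_{\widehat m}-b_I\|_N^2\le d_m^2+3\,{\rm pen}(m)+\Upsilon$.*

Let $m^+$ be the largest $m\le N$ such that $K(m)\le\ell_N$, and consider

$$\Omega:=\{\max\widehat{\mathcal M}_N\le m^+\}\cap\big\{\tfrac12\|\tau\|_T^2\le\|\tau\|_N^2\le2\|\tau\|_T^2\text{ for all }\tau\in\mathcal S_{m^+}\big\}.$$

On $\Omega$, we have $\mathcal M_N\subset\widehat{\mathcal M}_N$.

**Lemma 4.** *For each $i$, there is an event $\Xi_i\supset\Omega^c$, depending only on the paths $X^k$ with $k\ne i$, such that $\mathbb P(\Xi_i)\le3N^{-6}$.*

The third lemma takes the place of a Bernstein inequality. It needs second moments only.

**Lemma 5.** *Let $M$ be a càdlàg square integrable martingale in $\mathbb R^m$, with $M_0=0$ and $\langle M\rangle_t=\int_0^tA_sds$. Assume that $\langle M\rangle_\infty\preceq v\,{\rm Id}$ for a constant $v$. Then, for every $x>0$,*

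$$\mathbb P\big(|M_\infty|^2>5[M]_\infty+15x\big)\le\Big(\frac{4mv^2}{x^2}\Big)^3.$$

*Consequently, $\mathbb E(|M_\infty|^2-5[M]_\infty-m/48)_+\le Cv^6/m^2$, where $C$ is a numerical constant.*

#### A.2.1. Steps of the proof

Both choices of $F_h$ are handled together. In Steps 1 to 3, $C$ depends on $T$ only. Define

$$r_h(x):=\lambda\int\big(F_h(x,\gamma(x)z)-\gamma(x)z\big)\pi(dz),$$

$$V_h:=1+\sup_{x\in I}\Big\{\sigma(x)^2+\lambda\int F_h(x,\gamma(x)z)^2\pi(dz)+r_h(x)^2\Big\},\qquad V:=V_1\vee V_2.$$

Both $r_h$ and $V_h$ are measurable for the $\sigma$-algebra $\mathcal G_h$ generated by the paths outside $J_h$. Step 4 checks that $\mathbb EV^6$ and $\|b_I\|_T$ are finite. For $i\in J_h$, with $\mu^i$ the jump measure of $Z^i$,

$$dY_s^i=(b+r_h)(X_s^i)ds+dM_s^i,$$

$$dM_s^i:=\sigma(X_s^i)dB_s^i+\int F_h(X_{s-}^i,\gamma(X_{s-}^i)z)\big(\mu^i(ds,dz)-\lambda\pi(dz)ds\big).$$

Given $\mathcal G_h$, the $M^i$'s with $i\in J_h$ are independent martingales. They satisfy $[M^i]=[Y^i]$ and $\mathbf 1_I(X_s^i)\,d\langle M^i\rangle_s\le V_h\,ds$.

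**Step 1 (the empirical risk on $\Omega$).** Put

$$\mathcal E_h(\tau):=\frac1{NT}\sum_{i\in J_h}\int_0^T\tau(X_{s-}^i)dM_s^i,\qquad\rho^2:=\frac1{NT}\sum_h\sum_{i\in J_h}\int_0^T(r_h^2\mathbf 1_I)(X_s^i)ds.$$

Then $\mathbb E\rho^2\le\max_h\mathbb E\|r_h\mathbf 1_I\|_T^2$. For $\tau\in\mathcal S_m$, the Cauchy–Schwarz inequality gives

$$\langle\widehat b_m-\Pi_mb_I,\tau\rangle_N=\Lambda(\tau)-\langle b_I,\tau\rangle_N\le\rho\|\tau\|_N+\mathcal E_1(\tau)+\mathcal E_2(\tau).$$

For $1\le m\le m^+$, the coordinates of $u_m:=\Psi_m^{-1/2}\phi_m$ form an orthonormal basis of $\mathcal S_m$ for $\|.\|_T$. So, on $\Omega$,

$$\chi_m^2\le3\rho^2+6|\mathcal E_1(u_m)|^2+6|\mathcal E_2(u_m)|^2.\tag{10}$$

Work conditionally on $\mathcal G_h$, and run the paths of $J_h$ one after the other. The integrals $(NT)^{-1/2}\int u_m(X_{s-}^i)dM_s^i$ then add up to a single martingale, with final value $\sqrt{NT}\,\mathcal E_h(u_m)$. Accumulate the matrices $(NT)^{-1}\int(u_mu_m^*)(X_s^i)ds$ along the same time scale. This defines a continuous, nondecreasing and adapted process.

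Stop the martingale when the largest eigenvalue of that process first exceeds $2$, and call the result $M^{m,h}$. By construction, $\langle M^{m,h}\rangle_\infty\preceq2V_h\,{\rm Id}$. On $\Omega$ no stopping occurs, and

$$\frac1{NT}\sum_h[M^{m,h}]_\infty=Q(m):=\frac1{(NT)^2}\sum_{i=1}^N\int_0^T|u_m(X_{s-}^i)|^2d[Y^i]_s.$$

Still on $\Omega$, we have $Q(m)/2\le\widehat Q(m)\le2Q(m)$. Thus ${\rm pen}(m)\ge120\,Q(m)+m/(NT)$, and (10) leads to

$$\Upsilon\mathbf 1_\Omega\le12\rho^2+\frac{24}{NT}\sum_h\sum_{m=1}^{m^+}\Big(|M_\infty^{m,h}|^2-5[M^{m,h}]_\infty-\frac m{48}\Big)_+.$$

By Lemma 5, applied given $\mathcal G_h$,

$$\mathbb E(\Upsilon\mathbf 1_\Omega)\le12\,\mathbb E\rho^2+C\,\mathbb E(V^6)/N.$$

Moreover, $\int|u_m|^2d\mathbb P_T=m$ implies $\mathbb EQ(m)\le\mathbb E(V)m/(NT)$. Hence $\mathbb E({\rm pen}(m)\mathbf 1_\Omega)\le481\,\mathbb E(V)m/(NT)$ for $m\in\mathcal M_N$. Finally, $\mathbb E(d_m^2\mathbf 1_\Omega)\le\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_T^2$. By Lemma 3, $\mathbb E(\|\widehat b_{\widehat m}-b_I\|_N^2\mathbf 1_\Omega)\le\mathcal R$, where

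$$\mathcal R:=\min_{m\in\mathcal M_N}\Big\{\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_T^2+1443\,\mathbb E(V)\frac m{NT}\Big\}+12\max_h\mathbb E\|r_h\mathbf 1_I\|_T^2+C\frac{\mathbb EV^6}N.$$

**Step 2 (the integrated risk on $\Omega$).** Let $b^+$ be the projection of $b_I$ on $\mathcal S_{m^+}$ for $\|.\|_T$. On $\Omega$,

$$\begin{aligned}\|\widehat b_{\widehat m}-b_I\|_T^2&=\|b^+-b_I\|_T^2+\|\widehat b_{\widehat m}-b^+\|_T^2\\&\le\|b^+-b_I\|_T^2+4\|b^+-b_I\|_N^2+4\|\widehat b_{\widehat m}-b_I\|_N^2.\end{aligned}$$

Since $\|b^+-b_I\|_T^2\le\mathcal R$, we get $\mathbb E(\|\widehat b_{\widehat m}-b_I\|_T^2\mathbf 1_\Omega)\le9\mathcal R$.

**Step 3 (the event $\Omega^c$).** By Auerbach's lemma, the normed space $(\mathcal S_N,\|.\|_\infty)$ has a basis $\tau_1,\dots,\tau_N$ of unit vectors whose coordinate functionals have norm one. Note that $\widehat K(\widehat m)\le N$, and that $\|\widehat b_{\widehat m}\|_N$ is the norm of $\Lambda$ on $(\mathcal S_{\widehat m},\|.\|_N)$. Consequently,

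$$\|\widehat b_{\widehat m}\|_\infty^2\le N\|\widehat b_{\widehat m}\|_N^2\le N^2\sup_{\tau\in\mathcal S_N,\ \|\tau\|_\infty\le1}\Lambda(\tau)^2\le N^3\sum_{j=1}^N\Lambda(\tau_j)^2\le N^2\sum_{i,j=1}^N\Lambda_i(\tau_j)^2.$$

For $i\in J_h$, the conditional expectation of $\Lambda_i(\tau_j)^2$ given the other paths is at most $C(\|b_I\|_T^2+V_h)$. In the $i$-th term, bound $\mathbf 1_{\Omega^c}$ by $\mathbf 1_{\Xi_i}$. Lemma 4 and Hölder's inequality give

$$\mathbb E(\|\widehat b_{\widehat m}\|_\infty^2\mathbf 1_{\Omega^c})\le CN^4\big(\|b_I\|_T^2+\|V\|_{\mathbb L^6}\big)(3N^{-6})^{5/6}\le C\,\frac{\|b_I\|_T^2+\mathbb EV^6}N.$$

In the same way, $\mathbb E(\|b_I\|_N^2\mathbf 1_{\Omega^c})\le3N^{-6}\|b_I\|_T^2$. So $\Omega^c$ contributes at most $C(\|b_I\|_T^2+\mathbb EV^6)/N$ to each of the two risks.

**Step 4 (conclusion).** With raw jumps, $r_h=0$ and $V\le1+\|\sigma\|_\infty^2+\lambda\|\gamma\|_\infty^2\mathbb E\zeta_1^2$. Also $\|b_I\|_T<\infty$, because $b$ has linear growth and $\sup_{t\le T}\mathbb EX_t^2<\infty$. This proves Theorem 2.

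With surrogate jumps and a bounded $I$, we have $\|b_I\|_T\le C$. Let $(\widehat g,\widehat\theta)$ be the estimators defining $F_h$. By (4) and (5),

$$V_h\le C(1+\widehat\theta^2)\big(1+\sup_I\widehat g^{\,4}\big)\quad\text{and}\quad r_h^2\le C(\widehat\theta-\theta)^2+C\widehat\theta^2(\widehat g-g)^4.$$

Lemma 1 and Hölder's inequality with exponents $3$ and $3/2$ give $\mathbb EV^6\le C$. Lemma 1 also gives $\mathbb E\|r_h\mathbf 1_I\|_T^2\le C(\omega_N^2+1/N)$. This proves Theorem 1. $\Box$

#### A.2.2. Proof of Lemma 3

For $m\le m'$ in $\widehat{\mathcal M}_N$, we have $\widehat b_m=\Pi_m\widehat b_{m'}$. Hence $\|\widehat b_{m'}-\widehat b_m\|_N^2=\|\widehat b_{m'}\|_N^2-\|\widehat b_m\|_N^2$.

If $\widehat m\le m$, the definition of $\widehat m$ gives $\|\widehat b_m-\widehat b_{\widehat m}\|_N^2\le{\rm pen}(m)$. Then

$$\|\widehat b_{\widehat m}-b_I\|_N^2=d_m^2+\|\widehat b_{\widehat m}-\Pi_mb_I\|_N^2\le d_m^2+2\chi_m^2+2\,{\rm pen}(m)\le d_m^2+\tfrac52{\rm pen}(m)+\tfrac12\Upsilon.$$

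If $\widehat m>m$, write $\widehat b_{\widehat m}-\widehat b_m=(\Pi_{\widehat m}-\Pi_m)b_I+({\rm Id}-\Pi_m)(\widehat b_{\widehat m}-\Pi_{\widehat m}b_I)$. The definition of $\widehat m$ gives

$${\rm pen}(\widehat m)-{\rm pen}(m)\le\|\widehat b_{\widehat m}-\widehat b_m\|_N^2\le2(d_m^2-d_{\widehat m}^2)+2\chi_{\widehat m}^2.$$

Therefore

$$\|\widehat b_{\widehat m}-b_I\|_N^2=d_{\widehat m}^2+\chi_{\widehat m}^2\le d_m^2+\tfrac12{\rm pen}(m)+\tfrac12\big(4\chi_{\widehat m}^2-{\rm pen}(\widehat m)\big).\qquad\Box$$

#### A.2.3. Proof of Lemma 4

We use the matrix Chernoff bounds of Tropp (2012), Theorem 1.1, in the following form. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\ell$, with $\mathbb ES=\mu\,{\rm Id}$. For $\delta\in[0,1]$,

$$\mathbb P(\lambda_{\min}(S)\le(1-\delta)\mu)\le de^{-\delta^2\mu/(2\ell)},\qquad\mathbb P(\lambda_{\max}(S)\ge(1+\delta)\mu)\le de^{-\delta^2\mu/(3\ell)}.$$

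If $m^+\ge1$, let $A_k:=T^{-1}\int_0^T(u_{m^+}u_{m^+}^*)(X_s^k)ds$. These matrices have mean ${\rm Id}$ and norm at most $\sup|u_{m^+}|^2=K(m^+)\le\ell_N$. Apply the two bounds to $S=\sum_{k\ne i}A_k$, with $\mu=N-1\ge0.99N$, and with $\delta=0.49$ and $\delta=0.9$ respectively. Each exceptional event has probability at most $N\cdot N^{-7}$. Outside them,

$$\frac N2\,{\rm Id}\preceq\sum_{k=1}^NA_k\preceq(1.9N+\ell_N)\,{\rm Id}\preceq2N\,{\rm Id}.$$

This is the comparison of norms in the definition of $\Omega$.

If $m^+<N$, choose $\tau\in\mathcal S_{m^++1}$ with $\|\tau\|_\infty=1$ and $N\|\tau\|_T^2<60\log N$. Let $a_k:=T^{-1}\int_0^T\tau(X_s^k)^2ds\in[0,1]$. If $\max\widehat{\mathcal M}_N>m^+$, then $\widehat K(m^++1)\le\ell_N/2$, and so $\sum_{k\ne i}a_k\ge120\log N-1$. Since $\mathbb E2^{a_k}\le\exp(\mathbb Ea_k)$, the last event has probability at most $2N^{60-120\log2}\le N^{-6}$.

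Take for $\Xi_i$ the union of these (at most three) exceptional events. $\Box$

#### A.2.4. Proof of Lemma 5

A second moment bound is iterated along stopping times, as in the inequality of Hoffmann-Jørgensen (1974). For a stopping time $S$, put $D_t:=M_t-M_{t\wedge S}$ and

$$U_t^S:=|D_t|^2-[D]_t=2\int_0^tD_{s-}^*dD_s.$$

Let $G\in\mathcal F_S$. The matrix $\mathbf 1_{G\cap\{S<s\}}A_s$ is positive semidefinite and $\mathcal F_s$-measurable, and $D_s=\mathbb E(D_\infty|\mathcal F_s)$. By the conditional Jensen inequality and Tonelli's theorem,

$$\begin{aligned}\mathbb E(\mathbf 1_G\langle U^S\rangle_\infty)&=4\,\mathbb E\Big(\mathbf 1_G\int_S^\infty D_s^*A_sD_s\,ds\Big)\le4\,\mathbb E\Big(\mathbf 1_G\int_S^\infty D_\infty^*A_sD_\infty\,ds\Big)\\&\le4v\,\mathbb E(\mathbf 1_G|D_\infty|^2)\le4mv^2\,\mathbb P(G).\end{aligned}$$

Doob's maximal inequality then gives $\mathbb P(\sup_tU_t^S\ge x\,|\,\mathcal F_S)\le4mv^2/x^2$. Define $S_0:=0$ and $S_l:=\inf\{t>S_{l-1}:U_t^{S_{l-1}}\ge x\}$. It follows that $\mathbb P(S_3<\infty)\le(4mv^2/x^2)^3$.

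Whenever $S_{l-1}<\infty$, right-continuity gives $S_l>S_{l-1}$, and

$$|M_{S_l-}-M_{S_{l-1}}|^2\le[M]_{S_l-}-[M]_{S_{l-1}}+x.$$

On $\{S_3=\infty\}$, $M_\infty$ is the sum of at most three such increments and at most two jumps $\Delta M_{S_l}$. The squared norms of these vectors add up to at most $[M]_\infty+3x$. The Cauchy–Schwarz inequality yields $|M_\infty|^2\le5[M]_\infty+15x$, which proves the first claim. The second follows by integrating the tail bound in $y=15x$ over $[m/48,\infty)$. $\Box$

### A.3. Proof of Lemma 2

1. Write $\pi=(\pi'+\pi'')/2$, and draw each of $\zeta_1,\dots,\zeta_N$ from $\pi'$ or $\pi''$ according to a fair coin. Condition on the coins and on the variables drawn from $\pi''$. Then $\sum_n(\zeta_n-\mathfrak c_\zeta)=W+a$, where $a$ is a constant and $W$ is the centered sum of $k$ variables of law $\pi'$. As $|a|\le\mathbb E|W+a|$, we have $\mathbb E|W|\le2\mathbb E|W+a|$. By Jensen's inequality, $\omega_k(\pi')$ is nonincreasing in $k$, so $\mathbb E|W|\ge k\,\omega_N(\pi')$. Since $k$ has mean $N/2$, we obtain $N\omega_N(\pi)\ge N\omega_N(\pi')/4$.

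2. We always have $N\omega_N^2\le{\rm Var}(\zeta_1)$. Suppose that the variance is infinite, and let $\pi_a$ be $\pi$ conditioned on $[-a,a]$. For large $a$, $\pi_a\le2\pi$. The first point and the central limit theorem give $\liminf_NN\omega_N^2\ge c\,{\rm Var}(\pi_a)$ with a numerical $c$. Let $a\to\infty$.

3. For $a=N^{1/\alpha}$, the upper bound follows from
$$\omega_N\le\big(\mathbb E(\zeta_1^2\mathbf 1_{|\zeta_1|\le a})/N\big)^{1/2}+2\,\mathbb E(|\zeta_1|\mathbf 1_{|\zeta_1|>a}).$$
For the lower bound, let $\xi_n:=\zeta_n-\zeta_n'$, where $(\zeta_n')$ is an independent copy of $(\zeta_n)$. Lévy's inequality gives $2N\omega_N\ge\mathbb E|\sum_{n\le N}\xi_n|\ge\frac12\mathbb E\max_{n\le N}|\xi_n|\ge cN^{1/\alpha}$. $\Box$

### A.4. Proof of Theorem 3

Here the constants may also depend on $\beta$ and $\pi$. Since $\pi/2\le\pi'\le2\pi$, the constants of Theorem 1 and of the next lemma are uniform on $\Theta_\beta(\pi)$.

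**Lemma 6.** *If $\sigma\ge1/R$ and $I$ is bounded, then $\mathbb P_T$ has a density $f_T$ such that $c\le f_T\le C$ on $I$.*

#### A.4.1. Steps of the proof

**Step 1 (upper bound).** By Lemma 6, $\|.\|$ and $\|.\|_T$ are equivalent for functions vanishing outside $I$. In particular, $K(m)\le Cm$ and $\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_T^2\le Cm^{-2\beta}$. For large $N$, the dimension $m=\lceil N^{1/(2\beta+1)}\rceil$ belongs to $\mathcal M_N$. Theorem 1 and the first point of Lemma 2 give the upper bound in (7).

**Step 2 (the term $\omega_N^2$).** Let $S:=\sum_{n\le N}(\zeta_n-\mathfrak c_\zeta)$ and

$$w(z):=\mathbb E({\rm sign}(S)\,|\,\zeta_1=z)-\mathbb E\,{\rm sign}(S).$$

Then $|w|\le2$ and $\int w\,d\pi=0$. For each $n\le N$, $w(\zeta_n)$ is the projection of ${\rm sign}(S)$ on the space of centered square integrable functions of $\zeta_n$. These $N$ spaces are orthogonal, so Bessel's inequality gives $N\int w^2d\pi\le1$. By exchangeability,

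$$\int zw(z)\pi(dz)=\mathbb E\big((\zeta_1-\mathfrak c_\zeta)\,{\rm sign}(S)\big)=\frac{\mathbb E|S|}N=\omega_N.$$

For a small $\varepsilon\in(0,1/4]$ not depending on $N$, put $\pi':=(1+\varepsilon w)\pi$ and $\delta:=\lambda\varepsilon\omega_N$. The models $(0,1,1,\pi)$ and $(\delta,1,1,\pi')$ belong to $\Theta_0(\pi)$. Let $\mathbf P_0$ and $\mathbf P_1$ be the corresponding laws of the sample.

The mean of $\pi'$ is $\mathfrak c_\zeta+\varepsilon\omega_N$. So, in both models,

$$X_t=x_0-\lambda\mathfrak c_\zeta t+B_t+Z_t,$$

and only the law of the jump sizes differs. The likelihood ratio is the product of the factors $1+\varepsilon w(\Delta X_s^i)$ over all the jumps. Its second moment under $\mathbf P_0$ is

$$\exp\Big(N\lambda T\varepsilon^2\int w^2d\pi\Big)\le e^{\lambda T\varepsilon^2}.$$

For small $\varepsilon$, the total variation distance between $\mathbf P_0$ and $\mathbf P_1$ is thus at most $1/4$. For any estimator $\overline b$,

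$$\mathbf E_0\|\overline b\|_N^2+\mathbf E_1\|\overline b-\delta\mathbf 1_I\|_N^2\ge\frac{\delta^2}2\int\|\mathbf 1_I\|_N^2\,d(\mathbf P_0\wedge\mathbf P_1).$$

Under $\mathbf P_0$, $\|\mathbf 1_I\|_N^2$ converges in probability to $\mathbb P_T(I)>0$. The right-hand side is therefore at least $c\delta^2$ for large $N$, which proves (6). The same argument applies to $\|.\|$, since $\|\mathbf 1_I\|$ is a positive constant.

**Step 3 (the nonparametric term).** Take $\sigma=\gamma=1$, $\pi'=\pi$ and $m=\lceil N^{1/(2\beta+1)}\rceil$. Write $I=[a,a']$, and let $\psi\ne0$ be smooth with support in $(0,1)$. For $\eta\in\{0,1\}^m$, consider

$$b_\eta(x):=\varepsilon m^{-\beta}\sum_{k=1}^m\eta_k\,\psi\Big(m\frac{x-a}{a'-a}-k+1\Big).$$

We have $\|b_\eta^{(q)}\|_\infty\le C_q\varepsilon m^{q-\beta}$ for every integer $q\ge0$. Parseval's identity and Hölder's inequality, between $q=0$ and $q=\lceil\beta\rceil$, give $\sum_jj^{2\beta}\langle b_\eta,\varphi_j\rangle^2\le C\varepsilon^2$. Since $\beta\ge1$, all these models belong to $\Theta_\beta(\pi)$ for small $\varepsilon$.

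If $\eta$ and $\eta'$ differ in one coordinate, then $\|b_\eta-b_{\eta'}\|^2=c\varepsilon^2m^{-2\beta-1}=:d^2$. By Girsanov's theorem and Lemma 6, the Kullback divergence between the two laws of the sample is at most

$$\frac{NT}2\|b_\eta-b_{\eta'}\|_T^2\le C\varepsilon^2\le1.$$

Under this condition, Assouad's lemma (Tsybakov (2009), Theorem 2.12) states that every estimator of $\eta$ has a maximal expected Hamming error of at least $cm$. Given $\overline b$, estimate $\eta_k$ by the closer of the two candidates in $\mathbb L^2$ of the $k$-th subinterval. Each wrong coordinate contributes at least $d^2/4$ to $\|\overline b-b_\eta\|^2$. The maximal risk of $\overline b$ is then at least $cmd^2\ge cN^{-2\beta/(2\beta+1)}$. Together with Step 2, this proves (7). $\Box$

#### A.4.2. Proof of Lemma 6

Let $L^a$ be the local time of $X$ at $a$. By the occupation formula, $f_T(a)=\mathbb E(L_T^a)/(T\sigma(a)^2)$. In the Meyer–Tanaka formula for $|X_T-a|$, the jump correction is nonnegative, and the integrals against $B$ and $\mathfrak Z$ are centered. Hence

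$$\mathbb EL_T^a\le\mathbb E|X_T-x_0|+\int_0^T\mathbb E|b(X_s)|ds\le C,$$

where the last bound comes from Gronwall's lemma.

The event $\{\nu_T=0\}$ is independent of $\widetilde X$ and has probability $e^{-\lambda T}$. So it remains to bound from below the expected local time of $\widetilde X$ on $I$. Let $H$ be the closed convex hull of $I\cup\{x_0\}$, enlarged by $1$ on each side, and let $S$ be the first time $\widetilde X$ hits the boundary of $H$. Let $p$ be a scale function of $\widetilde X$ with $p'(x_0)=1$. On $H$, we have $c\le p'\le C$.

The bracket of the bounded martingale $p(\widetilde X_{\cdot\wedge S})$ grows at a rate of at least $c$ before $S$. By the Dambis–Dubins–Schwarz theorem, each endpoint of $H$ equals $\widetilde X_{T\wedge S}$ with probability at least $c$. For $a\in I$ with $a\ge x_0$, Tanaka's formula shows that the expected local time of this martingale at $p(a)$ is

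$$2\,\mathbb E\big(p(\widetilde X_{T\wedge S})-p(a)\big)_+\ge c.$$

For $a<x_0$, use the negative part. This local time is $p'(a)$ times that of $\widetilde X_{\cdot\wedge S}$ at $a$, which concludes the proof. $\Box$

### A.5. Proof of Proposition 1

Here the constants may depend on $\pi$ and $\mathfrak c_{\rm cal}$. Let $m:=\lfloor\varepsilon N/\log N\rfloor$. By Lemma 6, the spectrum of $\Psi_m$ lies in $[c,C]$, and $cm\le|u_m|^2\le Cm$ on $I$.

The collection of Halconruy and Marie (2022) is defined by a condition of the form $m(\|\widehat\Psi_m^{-1}\|_{\rm op}^2\vee1)\le c'N/\log(NT)$. So, for small $\varepsilon$ and large $N$, $m$ belongs to $\mathcal M_N$, and on $\Omega$ it belongs to both random collections.

The vectors $\xi_i:=\Lambda_i(u_m)$ are i.i.d. and centered, with $\mathbb E|\xi_i|^2=vm$ for $v:=(1+\lambda\mathbb E\zeta_1^2)/T$. On $\Omega$, the definition of $\widetilde m$ gives

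$$\|\widehat b_{\widetilde m}\|_N^2\ge\|\widehat b_m\|_N^2-\mathfrak c_{\rm cal}\frac m{NT}\ge\frac1{2N^2}\Big|\sum_{i=1}^N\xi_i\Big|^2-\mathfrak c_{\rm cal}\frac m{NT}.\tag{11}$$

Fix $A\ge10v$ such that $A/8\ge1+\mathfrak c_{\rm cal}/T$. Consider one path, on the event that it has exactly one jump, at a time $S\ge T/2$. There,

$$T\xi=u_m(X_{S-})\zeta_1+W\quad\text{with}\quad W:=\int_0^Tu_m(X_s)(dB_s-\lambda\mathfrak c_\zeta ds).$$

Given $Z$, the Gaussian variable $X_{S-}$ falls in $I$ with probability at least $c$, and $\mathbb E(|W|^2|Z)\le Cm$. By Markov's inequality, with conditional probability at least $c/2$, both $X_{S-}\in I$ and $|W|^2\le C'm$ hold. If moreover $|\zeta_1|\ge C''\sqrt N$, with $C''$ large enough, then $|\xi|^2\ge ANm$. Hence

$$\mathbb P(|\xi_1|^2\ge ANm)\ge cN^{-\alpha/2}.$$

The events

$$E_i:=\Big\{|\xi_i|^2\ge ANm,\ \ \max_{k\ne i}|\xi_k|^2<ANm,\ \ \Big|\sum_{k\ne i}\xi_k\Big|^2\le\frac{ANm}4\Big\}$$

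are disjoint. By independence and Markov's inequality, $\mathbb P(E_i)\ge cN^{-\alpha/2}(1-5v/A)$. On $\Omega\cap\bigcup_iE_i$, the right-hand side of (11) is at least $m/N$. This event has probability at least $cN^{1-\alpha/2}-3N^{-6}$, and the result follows. $\Box$

## References

- Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.
- Cohen, A., Davenport, M.A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819–834.
- Comte, F. and Genon-Catalot, V. (2020). Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.* 48, 3336–3365.
- Denis, C., Dion-Blanc, C. and Martinez, M. (2021). A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. *Bernoulli* 27, 2675–2713.
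- Dexheimer, N. (2023). Adaptive nonparametric drift estimation for multivariate jump diffusions under sup-norm risk. arXiv:2309.17306.
- Duan, N. (1983). Smearing estimate: a nonparametric retransformation method. *J. Amer. Statist. Assoc.* 78, 605–610.
- Halconruy, H. and Marie, N. (2022). On a projection least squares estimator for jump diffusion processes. arXiv:2210.13164.
- Hansen, N.R., Reynaud-Bouret, P. and Rivoirard, V. (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli* 21, 83–143.
- Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Math.* 52, 159–186.
- Mies, F. (2021). Estimation of state-dependent jump activity and drift for Markovian semimartingales. *J. Statist. Plann. Inference* 210, 114–140.
- Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
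- Noguchi, T. and Ogihara, T. (2026). Drift estimation for a multi-dimensional Lévy-driven stochastic differential equation using deep neural networks. arXiv:2610.09813.
- Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12, 1215–1230.
- Schmisser, E. (2014). Non-parametric adaptive estimation of the drift for a jump diffusion process. *Stochastic Process. Appl.* 124, 883–914.
- Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku* 153, 12–18.
- Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.
- Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.
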